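\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cross ratios and the stability of sequential cooperative inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential cooperative inference, a teacher who misjudges the learner's prior can lead the learner to lasting certainty in a wrong hypothesis. Wang, Wang and Shafto (2020) conjectured that the probability of this is at most linear in the size $\e$ of the error. We prove the conjecture for two hypotheses and refute it for three or more, for every norm and every constant. We then prove that it holds after a change of exponent: with $m$ hypotheses, the average failure probability is at most $2\e^{1/(2+8\ln m)}$, whatever the model. No bound with an absolute constant has an exponent of larger order than $1/\log m$. Both results rest on the invariance of cross ratios under Sinkhorn iteration. We also treat errors in the model, and give a consequence for stochastic localization.
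\end{abstract}

\section{Introduction}

A cooperative teacher selects data by anticipating how they will be read, and a cooperative learner reads them by anticipating how they were selected. \citet{yang18} identified this recursion with Sinkhorn iteration. \citet{wang19} showed that its outcome is determined by the cross ratios of the underlying matrix, and studied its robustness when the agents' assumptions differ. Their analysis concerns a single exchange.

Teaching usually takes many exchanges. In Sequential Cooperative Bayesian Inference (SCBI), introduced by \citet{scbi}, each posterior becomes the prior of the next round. When the agents start from the same prior, the learner converges to the intended hypothesis. When they do not, the discrepancy can grow, because the meaning of each new datum depends on the current belief. On the basis of simulations, \citet{scbi} conjectured that the resulting loss is linear in the discrepancy, with a constant that does not involve the matrix. Single-round estimates do not decide this, since iterating them costs a factor exponential in the number of rounds. We know of no earlier bound that is uniform in the number of rounds.

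We settle the conjecture using the cross ratio invariance of \citet{wang19}. However far apart the two beliefs drift, the agents' matrices keep the same cross ratios. This is used in four ways.
(a) Section~\ref{sec:tests} derives an inequality for optimal tests between the two beliefs, and proves the conjecture for two hypotheses.
(b) Section~\ref{sec:counter} constructs a positive matrix with three hypotheses for which an error $\e$ causes failure with probability at least $c\,\e^{0.95}$. The conjecture is therefore false.
(c) Section~\ref{sec:priors} proves a H\"older bound that holds for all matrices at once, and shows that its exponent has the right order.
(d) Section~\ref{sec:matrices} extends stability to agents whose matrices differ.
Related work is discussed in Section~\ref{sec:connections}, and remaining questions in Section~\ref{sec:conclusion}.

\section{Overview and Background}

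Matrices have positive entries, $n$ rows indexed by data, and $m\ge2$ columns indexed by hypotheses. A matrix is \textbf{identifiable} if no two of its columns are proportional. A \textbf{belief} is a probability vector on the hypotheses with positive entries. The total variation distance between beliefs is $\Delta(\theta,\eta)=\frac12\|\theta-\eta\|_1$.

\begin{definition}\label{def:cr}
The \textbf{cross ratios} of $A=(a_{di})$ are the numbers $a_{di}a_{ej}/(a_{dj}a_{ei})$. Two matrices are \textbf{cross ratio equivalent} if their corresponding cross ratios agree.
\end{definition}

Taking $e=j=1$ shows that $A$ and $B$ are equivalent exactly when $b_{di}=x_da_{di}y_i$ for positive vectors $x,y$. For positive square matrices this is the relation that \citet{wang19} define through diagonal products.

\begin{thm}[\citealp{sinkhorn67}]\label{thm:sk}
For every matrix $\M$ and belief $\theta$, exactly one matrix cross ratio equivalent to $\M$ has row sums $1$ and column sums $n\theta$.
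\end{thm}

This matrix is the limit of Sinkhorn iteration with those sums. We denote it by $\Phi(\M,\theta)$ and its row $d$ by $\Phi_d(\M,\theta)$, or by $\theta^d$ when $\M$ is understood. Each row is a belief, and
\begin{equation}\label{eq:mean}
\theta=\frac1n\sum_d\theta^d .
\end{equation}
Uniqueness lets us find $\Phi$ without iterating. Any matrix equivalent to $\M$ whose rows are beliefs equals $\Phi(\M,\theta)$, where $\theta$ is the average of its rows.

\begin{definition}[\citealp{scbi}]
Fix an identifiable $\M$ and a hypothesis $h$ to be taught. Let $\eta_0$ be the learner's prior, and $\theta_0$ the prior that the teacher attributes to the learner. In round $k+1$ of \textbf{SCBI}, the teacher selects datum $d$ with probability $\theta_k^d(h)/(n\theta_k(h))$, and the agents update
\[
\theta_{k+1}=\Phi_d(\M,\theta_k),\qquad \eta_{k+1}=\Phi_d(\M,\eta_k).
\]
The \textbf{success rate} $S_h$ is the limit of the expectation of $\eta_k(h)$. We call $F=\sum_h\theta_0(h)(1-S_h)$ the \textbf{average failure probability}.
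\end{definition}

\citet{scbi} proved that $S_h=1$ when $\eta_0=\theta_0$, and found the rate of convergence. In our notation their stability conjecture reads as follows.

\begin{conj}\label{conj}
For all $\M$, $\theta_0$, $\eta_0$ and $h$, one has $S_h\ge 1-\|\theta_0-\eta_0\|/\theta_0(h)$.
\end{conj}

Our conclusions are the same whether the distance is total variation or any $\ell^p$ distance.

\section{Martingales and common tests}\label{sec:tests}

We first remove $h$ from the dynamics. From now on, $\PP$ and $\E$ refer to independent, uniformly distributed data, and $\mathcal F_k$ is generated by the first $k$ data. By \eqref{eq:mean}, both $\theta_k$ and $\eta_k$ are martingales. By Lemma~\ref{lem:localize},\footnote{Three auxiliary lemmas are proved in the Supplemental Material.} they converge almost surely to point masses, at random hypotheses $H$ and $H'$ respectively.

\begin{prop}\label{prop:agree}
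The success rate exists, and
\begin{align}
\theta_0(h)(1-S_h)&=\PP(H=h,\ H'\ne h)=\sup_k\E\big(\theta_k(h)-\eta_k(h)\big)_+,\label{eq:Sh}\\
F&=\PP(H\ne H')=\sup_k\E\,\Delta(\theta_k,\eta_k).\label{eq:F}
\end{align}
\end{prop}

\begin{proof}
The teacher's selection probabilities telescope, so a given sequence of $k$ data is selected with probability $n^{-k}\theta_k(h)/\theta_0(h)$. Hence
\[
\theta_0(h)S_h=\lim_k\E[\theta_k(h)\eta_k(h)]=\PP(H=H'=h).
\]
Also $\PP(H=h)=\theta_0(h)$. The expectations in \eqref{eq:Sh} are nondecreasing in $k$ by Jensen's inequality, and tend to $\PP(H=h,H'\neq h)$ by bounded convergence. Summing over $h$ gives \eqref{eq:F}.
\end{proof}

The problem is thus how far two martingales can separate. The next definition isolates the constraint that ties them together.

\begin{definition}\label{def:round}
A \textbf{round} from a pair of beliefs $(\theta,\eta)$ consists of a positive probability vector $(p_d)$ and beliefs $\theta^d,\eta^d$ such that $\theta=\sum_dp_d\theta^d$, $\eta=\sum_dp_d\eta^d$, and the matrices with rows $\theta^d$ and $\eta^d$ are cross ratio equivalent.
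\end{definition}

Each step of SCBI is a round with $p_d=1/n$, since both matrices are equivalent to $\M$.

\begin{definition}
The \textbf{gap curve} of $(\theta,\eta)$ is
\[
G(s)=\max\big\{\ip{\varphi}{\eta-\theta}:\ \varphi\in[0,1]^m,\ \ip{\varphi}{\theta}=s\big\},\qquad 0\le s\le1 .
\]
\end{definition}

Thus $s+G(s)$ is the best power of a test of size $s$ for $\theta$ against $\eta$. The function $G$ is concave, it is nonnegative (take $\varphi$ constant), and its maximum is $\Delta(\theta,\eta)$. Cross ratio equivalence makes one family of tests optimal after every possible datum.

\begin{prop}\label{prop:tests}
In a round, let $G$ and $G_d$ be the gap curves of $(\theta,\eta)$ and $(\theta^d,\eta^d)$. There are a partition of $[0,1]$ into intervals $I_i$ of length $\theta(i)$, and increasing bijections $\sigma_d$ of $[0,1]$ with slope $\rho_{di}=\theta^d(i)/\theta(i)$ on $I_i$, such that
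\begin{equation}\label{eq:tests}
\sum_dp_d\,G_d(\sigma_d(s))\le G(s)\qquad\text{for all } s.
\end{equation}
\end{prop}

\begin{proof}
Equivalence gives $\eta^d(i)/\theta^d(i)=x_dy_i$. Number the hypotheses so that $y_1\ge\dots\ge y_m$, and lay out $I_1,\dots,I_m$ in this order. Let $\varphi^s$ be the vector of the form $(1,\dots,1,t,0,\dots,0)$, with $t\in[0,1]$, for which $\ip{\varphi^s}{\theta}=s$. Put $\sigma_d(s)=\ip{\varphi^s}{\theta^d}$. This function has the stated slopes.

We apply the Neyman--Pearson argument. Fix $d$, and let $r$ be the value of $x_dy_i$ at the position of $t$. For every $\varphi\in[0,1]^m$ and every $i$,
\[
(\varphi^s_i-\varphi_i)\big(\eta^d(i)-r\theta^d(i)\big)\ge0 .
\]
Summing over $i$ shows that $\varphi^s$ maximizes $\ip{\varphi}{\eta^d}$ subject to $\ip{\varphi}{\theta^d}=\sigma_d(s)$. Therefore $G_d(\sigma_d(s))=\ip{\varphi^s}{\eta^d-\theta^d}$. Since $\varphi^s$ does not depend on $d$, the left side of \eqref{eq:tests} equals $\ip{\varphi^s}{\eta-\theta}\le G(s)$.
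\end{proof}

Keeping one term of \eqref{eq:tests} and maximizing over $s$ gives, for every matrix,
\begin{equation}\label{eq:lip}
\Delta\big(\Phi_d(\M,\theta),\Phi_d(\M,\eta)\big)\le n\,\Delta(\theta,\eta).
\end{equation}

\begin{cor}\label{cor:two}
If $m=2$, then $S_h=\min\{1,\eta_0(h)/\theta_0(h)\}$. In particular, Conjecture~\ref{conj} holds for two hypotheses.
\end{cor}

\begin{proof}
In any round, $y_1\ge y_2$ forces $\eta^d(1)\ge\theta^d(1)$ for every $d$. So the differences $\theta^d(h)-\eta^d(h)$ have a common sign, and $(\theta_k(h)-\eta_k(h))_+$ is a martingale. By \eqref{eq:Sh}, $\theta_0(h)(1-S_h)=(\theta_0(h)-\eta_0(h))_+$.
\end{proof}

\section{Failure of the linear bound}\label{sec:counter}

With a third hypothesis, a disagreement can be counted twice. Suppose that one datum mostly confuses hypotheses $1$ and $3$, another mostly confuses $2$ and $3$, and the remaining data are unambiguous. A shift of prior mass from $1$ to $2$ then passes largely through $3$, and disturbs both ambiguous posteriors. We use cross ratios to build one matrix for which this situation recurs indefinitely.

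For $K>1$ and $\kappa\in[\frac17,\frac15]$, let $\M$ be the $12\times3$ matrix whose rows are
\[
\text{the six permutations of }(K^3,1,\kappa)\quad\text{and the six permutations of }(K^2,K,1).
\]
It is identifiable, and permuting its columns only permutes its rows. Put
\[
\pi_1=\frac{(\kappa,1,1)}{2+\kappa},\qquad \pi_2=\frac{(1,\kappa,1)}{2+\kappa},\qquad \pi_3=\frac{(1,1,\kappa)}{2+\kappa}.
\]

\begin{prop}\label{prop:cycle}
For all large $K$ one can choose $\kappa=\kappa(K)$, with $\kappa\to\frac16$ as $K\to\infty$, so that $\Phi(\M,\pi_3)$ has one row equal to $\pi_1$ and one equal to $\pi_2$. Its other ten rows tend to point masses as $K\to\infty$.
\end{prop}

\begin{proof}
Multiply the third column of $\M$ by $K^{-3}$ and normalize the rows. The rows $(\kappa,1,K^3)$ and $(1,\kappa,K^3)$ become $\pi_1$ and $\pi_2$. In every other row, one of the first two entries exceeds both remaining entries by a factor of at least $K$. These rows tend to $(1,0,0)$ or $(0,1,0)$, uniformly in $\kappa$.

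By symmetry, the average of the twelve rows has equal first and second coordinates. Its third coordinate is $(\frac16+r_K(\kappa))/(2+\kappa)$, where $r_K$ is continuous and tends to zero uniformly. For large $K$, the intermediate value theorem gives a solution of $\kappa=\frac16+r_K(\kappa)$. The average is then $\pi_3$, and Theorem~\ref{thm:sk} identifies our matrix as $\Phi(\M,\pi_3)$.
\end{proof}

Fix this choice of $\kappa$. By symmetry, for all $a\ne b$ one datum takes $\pi_a$ to $\pi_b$. Let $J_{ab}$ be the derivative of that update at $\pi_a$. It exists by Lemma~\ref{lem:smooth}, and acts on vectors with sum zero. For such a vector put $g_a(v)=|v_i-v_j|$, where $i,j$ are the two hypotheses other than $a$.

\begin{prop}\label{prop:amplify}
For all large $K$, every $a$, and every $v$ with sum zero,
\[
\frac1{12}\sum_{b\ne a}g_b(J_{ab}v)\ \ge\ \frac76\,g_a(v).
\]
\end{prop}

\begin{proof}
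It suffices to take $a=3$. Let $\tau$ exchange the first two coordinates, let $w=(1,-1,0)$, and put $\ell(v)=(J_{32}v)_1-(J_{32}v)_3$. Since $J_{31}=\tau J_{32}\tau$ and $v-\tau v=(v_1-v_2)w$,
\[
g_2(J_{32}v)+g_1(J_{31}v)=|\ell(v)|+|\ell(\tau v)|\ge|\ell(w)|\,g_3(v).
\]

By Lemma~\ref{lem:smooth}, $J_{32}=C(\pi_2)\bar C^{-1}$. Here $C(\pi)=\mathrm{diag}(\pi)-\pi\pi^{\mathsf T}$, and $\bar C$ is the average of $C(\cdot)$ over the rows of $\Phi(\M,\pi_3)$. As $\bar C$ commutes with $\tau$, we have $\bar Cw=\lambda w$. The number $2\lambda=w^{\mathsf T}\bar Cw$ is the average variance of $w$ under the twelve rows. This variance is $(1+5\kappa)/(2+\kappa)^2$ under $\pi_1$ and $\pi_2$, and tends to zero under the other rows. Thus
\[
12\lambda=\frac{1+5\kappa}{(2+\kappa)^2}+o(1).
\]
Next, $(C(\pi_2)w)_i=\pi_2(i)(w_i-\ip{w}{\pi_2})$ and $\pi_2(1)=\pi_2(3)=1/(2+\kappa)$. Hence
\[
\frac{\ell(w)}{12}=\frac{1}{12\lambda(2+\kappa)}=\frac{2+\kappa}{1+5\kappa}+o(1)\longrightarrow\frac{13}{11}>\frac76 .\qedhere
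\]
\end{proof}

Iterating Proposition~\ref{prop:amplify} gives the counterexample.

\begin{thm}\label{thm:counter}
Fix a large $K$, and let $\theta_0=\pi_3$ and $\eta_0=\pi_3-\e(1,-1,0)$. There is $c>0$ such that, for all small $\e>0$,
\[
1-S_1\ge c\,\e^{0.95}.
\]
Hence Conjecture~\ref{conj} fails for every norm, even if $1/\theta_0(h)$ is replaced by an arbitrary constant depending on $\M$, $\theta_0$ and $h$.
\end{thm}

\begin{proof}
Let $\Omega_k$ be the event that $\theta_0,\dots,\theta_k\in\{\pi_1,\pi_2,\pi_3\}$. It has probability $6^{-k}$. On this event define $V_0=w$, and $V_{j+1}=J_{ab}V_j$ when $\theta_j=\pi_a$ and $\theta_{j+1}=\pi_b$. Write $g(V_k)$ for $g_a(V_k)$ when $\theta_k=\pi_a$. Proposition~\ref{prop:amplify} gives
\[
\E[g(V_k);\Omega_k]\ge2(7/6)^k .
\]
Since $V_k$ has sum zero, $g(V_k)\le2|V_k(1)|+2|V_k(2)|$. Exchanging hypotheses $1$ and $2$ permutes the data sequences in $\Omega_k$ and replaces $V_k$ by $-\tau V_k$. So the two terms have the same expectation, and
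\begin{equation}\label{eq:linear}
\E\big[|V_k(1)|;\Omega_k\big]\ge\tfrac12(7/6)^k .
\end{equation}

We compare $D_k=\theta_k-\eta_k$ with $\e V_k$. By \eqref{eq:lip}, $\|D_j\|_1\le2\cdot12^j\e$, and each $J_{ab}$ has $\ell^1$ operator norm at most $12$. The updates are smooth and bounded, so there is a constant $C_0>0$ with
\[
\|D_{j+1}-J_{ab}D_j\|_1\le C_0\|D_j\|_1^2
\]
whenever $\theta_j=\pi_a$ and $\theta_{j+1}=\pi_b$. On $\Omega_k$, the errors $e_j=\|D_j-\e V_j\|_1$ therefore satisfy $e_0=0$ and $e_{j+1}\le12e_j+4C_0144^j\e^2$. By induction, $e_k\le C_0144^k\e^2$. With \eqref{eq:linear} this yields
\[
\E|D_k(1)|\ge\tfrac12(7/6)^k\e-C_024^k\e^2 .
\]

Take the largest $k$ with $C_0(144/7)^k\e\le\frac14$. The right side is then at least $\frac14(7/6)^k\e$. Since $(7/6)^{20}>144/7$, the maximality of $k$ makes this at least a constant times $\e^{19/20}$. Finally, $\E D_k(1)=\e>0$, so $\E(D_k(1))_+\ge\frac12\E|D_k(1)|$. Now apply \eqref{eq:Sh}.
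\end{proof}

The symmetry simplifies the calculation, but violations do not require it.

\begin{cor}\label{cor:open}
For every $m\ge3$ and every $L>0$, there is a nonempty open set of triples $(\M,\theta_0,\eta_0)$, with $\M$ of size $12\times m$, on which $S_1<1-L\,\Delta(\theta_0,\eta_0)/\theta_0(1)$.
\end{cor}

\begin{proof}
The preceding proof gives $\e$ and a finite $k$ with
\[
\E(\theta_k(1)-\eta_k(1))_+>L\,\Delta(\theta_0,\eta_0).
\]
Replace the third column by $m-2$ copies, and divide its mass equally among them in both priors. By Theorem~\ref{thm:sk} all later beliefs are divided in the same way, so the inequality is unchanged. Both sides are continuous in $(\M,\theta_0,\eta_0)$, by \eqref{eq:lip} and Lemma~\ref{lem:matrix}. Identifiable matrices form a dense open set, and \eqref{eq:Sh} applies to them.
\end{proof}

\section{Sensitivity to priors and matrices}

Section~\ref{sec:counter} shows that a small disagreement can grow exponentially in expectation. We now show that such growth uses up the teacher's uncertainty, of which there is a limited supply.

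\subsection{Perturbation of the prior}\label{sec:priors}

Fix $\beta\in(0,1)$ and put $\gamma=\beta/(1+\beta)$. We measure disagreement and uncertainty by
\[
A(\theta,\eta)=\int_0^1G(s)^\gamma\,ds,\qquad U(\theta)=\sum_i\theta(i)^{1-\beta}.
\]
The function $U$ is concave and takes values in $[1,m^\beta]$. The gap curve is concave and nonnegative, so it lies above a tent with base $[0,1]$ and height $\Delta(\theta,\eta)$. Consequently
\begin{equation}\label{eq:tent}
\frac{\Delta(\theta,\eta)^\gamma}{1+\gamma}\le A(\theta,\eta)\le\Delta(\theta,\eta)^\gamma .
\end{equation}

\begin{prop}\label{prop:step}
Let $c_\beta=(1+\beta)/(1-\beta)$. In every round,
\[
\sum_dp_dA(\theta^d,\eta^d)\le A(\theta,\eta)\Big(1+c_\beta\Big[U(\theta)-\sum_dp_dU(\theta^d)\Big]\Big).
\]
\end{prop}

\begin{proof}
Use the notation of Proposition~\ref{prop:tests}. Since $\sum_dp_d\rho_{di}=1$, the numbers $R_i=\sum_dp_d\rho_{di}^{1+\beta}-1$ are nonnegative. Change variables by $\sigma_d$, then apply H\"older's inequality with exponents $1/\gamma$ and $1/(1-\gamma)=1+\beta$, and then \eqref{eq:tests}:
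\[
\sum_dp_dA(\theta^d,\eta^d)=\sum_i\int_{I_i}\sum_dp_d\,G_d(\sigma_d(s))^\gamma\rho_{di}\,ds
\le\sum_i(1+R_i)^{1-\gamma}\int_{I_i}G(s)^\gamma ds .
\]
We have $(1+R_i)^{1-\gamma}\le1+(1-\gamma)R_i$. By \eqref{eq:tent}, $\int_{I_i}G^\gamma\le\theta(i)(1+\gamma)A(\theta,\eta)$. Since $(1-\gamma)(1+\gamma)\le1$, it follows that
\begin{equation}\label{eq:R}
\sum_dp_dA(\theta^d,\eta^d)\le A(\theta,\eta)\Big(1+\sum_i\theta(i)R_i\Big).
\end{equation}

To bound $R_i$, consider
\[
f_+(\rho)=\rho^{1+\beta}-1-(1+\beta)(\rho-1),\qquad f_-(\rho)=1+(1-\beta)(\rho-1)-\rho^{1-\beta}.
\]
Both vanish at $1$, their derivatives have the sign of $\rho-1$, and $f_+'(\rho)=c_\beta\rho^\beta f_-'(\rho)$. Integrating from $1$ gives
\[
f_+(\rho)\le c_\beta\,\theta(i)^{-\beta}f_-(\rho)\qquad\text{for }0<\rho\le1/\theta(i).
\]
Each $\rho_{di}$ lies in this range. Averaging over $d$ removes the linear terms and leaves
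\[
\theta(i)R_i\le c_\beta\Big[\theta(i)^{1-\beta}-\sum_dp_d\,\theta^d(i)^{1-\beta}\Big].
\]
Sum over $i$ and substitute in \eqref{eq:R}.
\end{proof}

This leads to our main theorem. In it, each round may be chosen as a function of the past, and datum $d$ then occurs with probability $p_d$.

\begin{thm}\label{thm:main}
Let $(\theta_k,\eta_k)$ evolve by any sequence of rounds. Put $\e=\Delta(\theta_0,\eta_0)$ and $\alpha_m=1/(2+8\ln m)$. Then
\[
\E\,\Delta(\theta_k,\eta_k)\le2\e^{\alpha_m}\qquad\text{for all }k.
\]
In particular, for SCBI with any identifiable matrix and any priors,
\[
F\le2\e^{\alpha_m}\qquad\text{and}\qquad S_h\ge1-\frac{2\e^{\alpha_m}}{\theta_0(h)}.
\]
\end{thm}

\begin{proof}
Take $\beta=1/(4\ln m)$, so that $\gamma=2\alpha_m$. As $m\geq2$, we have $\gamma<0.27$ and $c_\beta<2.13$. Hence
\[
b:=c_\beta(m^\beta-1)=c_\beta(e^{1/4}-1)<0.61 .
\]
Define
\[
A_k=A(\theta_k,\eta_k),\qquad a_j=c_\beta\big(U(\theta_j)-\E[U(\theta_{j+1})\mid\mathcal F_j]\big)\ge0,\qquad \Pi_{j,k}=\prod_{j\le l<k}(1+a_l).
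\]
By Proposition~\ref{prop:step}, $A_k/\Pi_{0,k}$ is a supermartingale. So $\E[A_k/\Pi_{0,k}]\le A_0\le\e^\gamma$.

We claim that $\E[\Pi_{j,k}\mid\mathcal F_j]\le1/(1-b)$ for $j\le k$. This is a discrete form of the lemma of \citet{khas59}. It is clear for $j=k$, and we use downward induction on $j$. By telescoping, $\E[\sum_{j\le l<k}a_l\mid\mathcal F_j]\le b$. In the identity
\[
\Pi_{j,k}=1+\sum_{j\le l<k}a_l\,\Pi_{l+1,k},
\]
condition the $l$th term on $\mathcal F_{l+1}$ and apply the induction hypothesis. This gives $\E[\Pi_{j,k}\mid\mathcal F_j]\le1+b/(1-b)$, which is the claim.

Since $\Delta\le1$, inequality \eqref{eq:tent} gives $\Delta(\theta_k,\eta_k)\le\Delta(\theta_k,\eta_k)^{\gamma/2}\le\sqrt{(1+\gamma)A_k}$. By the Cauchy--Schwarz inequality,
\[
\E\,\Delta(\theta_k,\eta_k)\le\Big((1+\gamma)\,\E\Big[\frac{A_k}{\Pi_{0,k}}\Big]\,\E\,\Pi_{0,k}\Big)^{1/2}\le\Big(\frac{1+\gamma}{1-b}\Big)^{1/2}\e^{\gamma/2}\le2\e^{\alpha_m}.
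\]
The statements about SCBI follow from \eqref{eq:F} and $\theta_0(h)(1-S_h)\le F$.
\end{proof}

\begin{remark}
The bound does not involve the number of data, the entries of $\M$, or the time that learning takes. For a fixed target value of $F$, it suffices to know the learner's prior to an accuracy polynomial in $1/m$. The next example shows that polynomial accuracy is also necessary.
\end{remark}

\begin{example}\label{eg:sharp}
Let $m\ge3$ and $n=m-1$. The two matrices with entries
\[
K^{-(i-d)^2}\qquad\text{and}\qquad K^{-(i-d-1)^2}=K^{-2d-1}\,K^{-(i-d)^2}\,K^{2i}
\]
are cross ratio equivalent, and identifiable for $K>1$. Let $\M$ be the first. Normalize the rows of both, and let $\theta_0$ and $\eta_0$ be the respective averages of the rows. By Theorem~\ref{thm:sk}, the normalized matrices are $\Phi(\M,\theta_0)$ and $\Phi(\M,\eta_0)$.

As $K\to\infty$, datum $d$ comes to mean hypothesis $d$ to the teacher and hypothesis $d+1$ to the learner. So $F\to1$ by \eqref{eq:F}, while $\e\to1/(m-1)$. A bound $F\le C\e^\alpha$ valid for all models with $m$ hypotheses therefore requires $\alpha\le\ln C/\ln(m-1)$. For an absolute constant $C$, the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor.
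\end{example}

\subsection{Perturbation of the matrix}\label{sec:matrices}

Suppose now that the learner updates with an identifiable matrix $\M'$ in place of $\M$. Only cross ratios matter, so we let $\delta(\M,\M')$ be the largest absolute difference between the logarithms of corresponding cross ratios. The learner's belief is still a martingale under $\PP$, and Proposition~\ref{prop:agree} holds with the same proof.

\begin{prop}\label{prop:matrix}
For every identifiable $\M$ there are $C,\nu>0$ such that, for all identifiable $\M'$ and all priors,
\[
F\le2\,\Delta(\theta_0,\eta_0)^{\alpha_m}+C\,\delta(\M,\M')^\nu .
\]
\end{prop}

\begin{proof}
Let $\zeta_k$ start from $\eta_0$ and be updated with $\M$, on the same data. Let $H''$ be its limiting hypothesis. Theorem~\ref{thm:main} bounds $\PP(H\ne H'')$ by the first term, so it remains to bound $\PP(H''\ne H')$. We may assume that $\delta=\delta(\M,\M')$ lies in $(0,1]$.

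By \eqref{eq:lip} and Lemma~\ref{lem:matrix},
\[
\Delta(\zeta_{k+1},\eta_{k+1})\le n\Delta(\zeta_k,\eta_k)+n\delta/2 .
\]
Identifiability forces $n\ge2$, so $\Delta(\zeta_k,\eta_k)\le n^k\delta$. If $i$ maximizes $\zeta_k$, then
\[
\PP(H''\ne H'\mid\mathcal F_k)\le(1-\zeta_k(i))+(1-\eta_k(i))\le2(1-\zeta_k(i))+n^k\delta .
\]
With $q=q(\M)$ from Lemma~\ref{lem:localize}, we obtain $\PP(H''\ne H')\le mq^k+n^k\delta$. Take $k=\lfloor\ln(1/\delta)/\ln(n/q)\rfloor$. The bound is then at most $(m+1)\delta^\nu/q$, where $\nu=\ln(1/q)/\ln(n/q)$.
\end{proof}

\section{Connections to other work}\label{sec:connections}

\textbf{Stability of one round.} \citet{wang19} discuss continuity of the Sinkhorn limit in the matrix, and note that it need not be Lipschitz in their setting, which allows zero entries. \citet{wang20} treat differentiability of cooperative plans, and \citet{eckstein22} prove quantitative stability of entropic optimal transport in the marginals and the cost. The mechanism in Theorem~\ref{thm:counter} is different. Every single update there is smooth and Lipschitz, and the linear bound is lost only through repetition.

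\medskip\noindent
\textbf{Feedback coding and correlated sampling.} The maps $\sigma_d$ in Proposition~\ref{prop:tests} are posterior distribution functions. Updating a point of $[0,1]$ by such maps is the idea behind posterior matching \citep{horstein63,shayevitz11}. We apply it to the size of a test, with the hypotheses reordered in each round. Also, by \eqref{eq:F}, SCBI is a way for two parties to sample from nearby distributions using shared randomness. Schemes designed for that purpose disagree with probability at most $2\e$ \citep{kleinberg02}. Theorems~\ref{thm:counter} and~\ref{thm:main} describe how far cooperative reasoning can fall short of them.

\medskip\noindent
\textbf{Stochastic localization.} For points $z_1,\dots,z_m\in\mathbb R^r$, the isotropic form of the process of \citet{eldan13} is
\begin{equation}\label{eq:sl}
d\theta_t(i)=\theta_t(i)\,\ip{z_i-\bar z(\theta_t)}{dW_t},\qquad \bar z(\theta)=\sum_j\theta(j)z_j .
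\end{equation}
Up to a change of variables, it describes a denoising diffusion sampler with exact score \citep{montanari23}. Couplings that share the Brownian motion $W$ are studied by \citet{alberts25}. Theorem~\ref{thm:main} gives a bound for this coupling that depends on neither the dimension nor the positions of the points.

\begin{cor}
If $\theta_t$ and $\eta_t$ solve \eqref{eq:sl} with the same $W$, then $\E\,\Delta(\theta_t,\eta_t)\le2\Delta(\theta_0,\eta_0)^{\alpha_m}$ for all $t$.
\end{cor}

\begin{proof}
For small $u>0$, let $\M$ have entries $\exp(\sqrt u\,\ip{d}{z_i})$, with $d\in\{-1,1\}^r$. Let $y$ be the column scaling of $\Phi(\M,\theta)$, normalized to sum $1$. Uniformly in $y$,
\[
\theta^d(i)=y_i\big(1+\sqrt u\,\ip{d}{z_i-\bar z(y)}+O(u)\big).
\]
Averaging over $d$ gives $\theta(i)=y_i(1+O(u))$, so the expansion also holds with $\theta$ in place of $y$.

The pair of beliefs is thus a bounded Markov chain with mean-zero steps of size $O(\sqrt u)$. Its conditional covariance is $u\,\Sigma\Sigma^{\mathsf T}+o(u)$ uniformly, where $\Sigma$ is the Lipschitz diffusion coefficient of two copies of \eqref{eq:sl} with common $W$. Under these conditions the chain, run at $1/u$ steps per unit time, converges in law to that diffusion \citep[Chapter~7, Theorem~4.1]{ethier86}. The bound of Theorem~\ref{thm:main} does not depend on $u$, so it passes to the limit.
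\end{proof}

\section{Conclusion}\label{sec:conclusion}

The linear stability conjectured for sequential cooperative inference holds for two hypotheses and for no larger number. Its other prediction, a guarantee that is independent of the model, is correct once $\e$ is replaced by $2\e^{\alpha_m}$. Cross ratios account for both facts. They allow one matrix to reproduce the same ambiguity in every round, and they force the two agents' posteriors to share their optimal tests.

Two questions remain. We have not found the best exponent for a fixed number of hypotheses; for $m=3$ it lies between $\alpha_3$ and $0.95$. We also do not know whether an exponent independent of $m$ becomes possible when the constant is allowed to depend on the matrix.

\appendix
\section{Supplemental Material}

The first lemma is a form of the consistency theorem of \citet{scbi} that is uniform in the prior.

\begin{lemma}\label{lem:localize}
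For identifiable $\M$ there is $q=q(\M)\in(0,1)$ such that, for every prior,
\[
\E\big[1-\max_i\theta_k(i)\big]\le\tfrac m2\,q^k .
\]
In particular, $\theta_k$ converges almost surely to a point mass.
\end{lemma}

\begin{proof}
Write $\theta^d(i)=x_dm_{di}y_i$, where $x_d=1/\sum_im_{di}y_i$. Then $x_d/x_e\le\max_im_{ei}/m_{di}$. After normalization to sum $1$, the vector $x$ therefore lies in a compact set of positive vectors that does not depend on $\theta$.

Put
\[
t_{di}=\frac{\theta^d(i)}{n\theta(i)}=\frac{x_dm_{di}}{\sum_ex_em_{ei}} .
\]
For any positive $x$, identifiability makes the columns of $(t_{di})$ distinct probability vectors. By compactness there is $q\in(0,1)$ with $\sum_d\sqrt{t_{di}t_{dj}}\le q$ for all $i\ne j$ and all $\theta$. So $B(\theta)=\sum_{i<j}\sqrt{\theta(i)\theta(j)}$ satisfies $\frac1n\sum_dB(\theta^d)\le qB(\theta)$. The estimate follows from $1-\max_i\theta(i)\le B(\theta)\le m/2$. A bounded martingale converges almost surely, and the estimate forces the limit to be a point mass.
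\end{proof}

\begin{lemma}\label{lem:smooth}
The map $\theta\mapsto\theta^d$ is smooth. On vectors with sum zero its derivative is $C(\theta^d)\bar C^{-1}$, where $C(\pi)=\mathrm{diag}(\pi)-\pi\pi^{\mathsf T}$ and $\bar C=\frac1n\sum_eC(\theta^e)$.
\end{lemma}

\begin{proof}
For $v\in\mathbb R^m$ with sum zero, let $\psi_d(v)$ be the belief proportional to $(m_{di}e^{v_i})_i$, and let $\psi=\frac1n\sum_d\psi_d$. By Theorem~\ref{thm:sk}, $\psi$ is a bijection onto the set of beliefs, and $\theta^d=\psi_d(\psi^{-1}(\theta))$.

The derivative of $\psi_d$ is $C(\psi_d(v))$, so that of $\psi$ is $\bar C$. The quantity $z^{\mathsf T}C(\pi)z$ is the variance of $z$ under $\pi$, which is positive for nonconstant $z$. Hence $\bar C$ is invertible on vectors with sum zero, and the inverse function theorem applies.
\end{proof}

The last lemma uses a standard argument for stability in the cost; compare \citet{eckstein22}.

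\begin{lemma}\label{lem:matrix}
For all matrices $\M,\M'$ and every belief $\theta$,
\[
\Delta\big(\Phi_d(\M,\theta),\Phi_d(\M',\theta)\big)\le\tfrac n2\,\delta(\M,\M').
\]
\end{lemma}

\begin{proof}
The joint distributions $P=\Phi(\M,\theta)/n$ and $P'=\Phi(\M',\theta)/n$ have the same marginals. Put $r_{di}=\ln(P_{di}/P'_{di})$ and $\tilde r_{di}=r_{di}-r_{d1}-r_{1i}+r_{11}$. Since $\Phi$ preserves cross ratios, $|\tilde r_{di}|\le\delta(\M,\M')$. Pinsker's inequality in both directions, followed by equality of the marginals, gives
\[
\|P-P'\|_1^2\le\sum_{d,i}(P_{di}-P'_{di})\,r_{di}=\sum_{d,i}(P_{di}-P'_{di})\,\tilde r_{di}\le\delta(\M,\M')\,\|P-P'\|_1 .
\]
Thus $\|P-P'\|_1\le\delta(\M,\M')$. Restricting to row $d$ and multiplying by $n/2$ proves the lemma.
\end{proof}

\end{document}
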